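\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\KL{{\sf KL}}
\def\sP{{\sf P}}
\def\sQ{{\sf Q}}
\def\sH{{\sf H}}
\def\Ball{{\sf B}}
\def\ad{\alpha_{\rm d}}
\def\as{\alpha_{\rm s}}
\def\eps{\varepsilon}
\def\hmu{\widehat\mu}
\def\hm{\hat m}
\def\odd{{\rm odd}}
\def\cl{{\rm cl}}
\def\cP{{\mathcal P}}
\def\cT{{\mathcal T}}
\def\cE{{\mathcal E}}

\title{Generating XORSAT Solutions Using Diffusions:\\
A Sharp Threshold for All Orderings and Noise Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhatt, Gupta, Kolossov and Montanari proved that masked diffusion with the reversed-leaf ordering samples uniform solutions of random $k$-XORSAT up to the dynamical threshold $\ad(k)$. They conjectured that no ordering does better. We prove this for every $k\ge3$, and extend both directions to continuous diffusions.
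$(i)$~Above $\ad(k)$ every ordering fails in total variation, even with denoisers of degree $cN$ whose coefficients depend arbitrarily on the formula. Below $\ad(k)$, degree $k-1$ suffices.
$(ii)$~Above $\ad(k)$ every coordinatewise noise process, however it is tailored to the formula, forces excess loss $cN$ on all denoisers of radius $c\log N$.
$(iii)$~Below $\ad(k)$, continuous diffusion samples accurately with time-independent diagonal weights and a denoiser that reads one constraint.
\end{abstract}

\section{Introduction}

A diffusion model reveals its sample gradually, and the designer decides how fast each coordinate is revealed. In masked diffusions this choice is an ordering of the variables. In continuous diffusions it is a noise level for each variable. We ask how much this freedom can achieve when the denoiser has limited power.

For random $k$-XORSAT with $N$ variables and $\alpha N$ constraints, it is known to achieve a great deal. With a random ordering, masked diffusion guided by belief propagation (BP) breaks down at $\alpha=\frac1k(\frac{k-1}{k-2})^{k-2}$, as predicted in \cite{RS09} and proved in \cite{CCK25}. Bhatt, Gupta, Kolossov and Montanari \cite[Theorem 2]{BGKM26} showed that reversing the leaf-removal order gives exact samples for all $\alpha<\ad(k)$. For $k=4$ this moves the threshold from $0.5625$ to about $0.772$. They conjectured that this ordering is optimal, and found in experiments that time-independent weights derived from it also help continuous diffusions.

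The closest lower bounds concern orderings that are independent of the instance. Besides \cite{CCK25}, Yung \cite{Yun24} proved failure above $\ad(k)$, for $k\ge13$, of randomly ordered local rules that are exact on trees. Huang, Li and Montanari \cite{HLM26} proved a linear KL lower bound for bounded windows in a class of pairwise models, with an ordering independent of the graph. For equal-weight continuous diffusions, thresholds were predicted in \cite{GDKZ24}. The reversed-leaf ordering shows that independence from the instance is a real restriction. Once it is dropped, the partially revealed formula no longer belongs to a tractable random ensemble.

We remove this restriction and turn the theorem of \cite{BGKM26} into a sharp threshold for both kinds of diffusion. There are three findings.

\emph{1. No ordering crosses the dynamical threshold.} The degree that a masked denoiser needs jumps from at most $k-1$ to $\Theta(N)$ at $\ad(k)$. With BP, even adaptive orderings succeed with exponentially small probability above $\ad(k)$.

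\emph{2. No noise schedule crosses it with local denoisers.} This covers Gaussian, masked and uniform noise, with a separate schedule for each variable and any number of steps. Here the error is measured by the excess denoising loss.

\emph{3. Continuous diffusions reach it with time-independent weights.} This gives a guarantee for the kind of scheme tested in \cite{BGKM26}.

\section{Setting and background}

Fix $k\ge3$ and let $M=\lfloor\alpha N\rfloor$. A random formula $G$ has variables $V=[N]$ and a set $F$ of $M$ independent constraints $\prod_{i\in\partial a}x_i=s_a$ on $x\in\{\pm1\}^N$. Here $\partial a$ is a uniform $k$-subset of $V$ and $s_a$ is a uniform sign. We identify $G$ with its factor graph, whose nodes are $V\cup F$. The ball of radius $r$ about a node $v$ is $\Ball(v,r)$. Two variables in one constraint are at distance $2$, so our distances are twice those of \cite{BGKM26}. The target $\mu_G$ is the uniform measure on solutions, and $X\sim\mu_G$. Logarithms are natural, and `whp' means with probability tending to one as $N\to\infty$.

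\medskip\noindent{\bf Leaf removal and phase transitions.} A round of leaf removal deletes every constraint that contains a variable of degree one. The constraints that are never deleted, together with their variables, form the \emph{core}. It appears at
\[
\ad(k)=\min_{\lambda>0}\frac{\lambda}{k(1-e^{-\lambda})^{k-1}}\,.
\]
Solutions exist whp up to a larger threshold $\as(k)<1$ \cite{DM02,PS16}.

\medskip\noindent{\bf Masked diffusions.} Given an ordering $\sigma$ and functions $f_\ell:\{\pm1\}^{\ell-1}\to[-1,1]$, step $\ell$ draws $x_{\sigma(\ell)}\in\{\pm1\}$ with mean $f_\ell(x_{\sigma(1)},\dots,x_{\sigma(\ell-1)})$. The output law is $\hmu$. The sampler has \emph{degree $q$} if every $f_\ell$ is a real polynomial of degree at most $q$. This includes all denoisers that read at most $q$ revealed variables, even if they choose them adaptively.

\medskip\noindent{\bf Continuous diffusions.} Let $W(t)$ be diagonal and locally bounded, with $\int_0^\infty W_{ii}(t)^2dt=\infty$ for all $i$. With $B$ a standard Brownian motion and $Y(0)=0$, the ideal process and the sampler are
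\[
\sP:\quad dY=W(t)X\,dt+dB,\qquad\qquad \sQ:\quad dY=W(t)\,\hm\,dt+dB.
\]
The denoiser $\hm\in[-1,1]^N$ is a function of the trajectory so far. The output is the limiting sign of $Y$ (arbitrary if there is no limit), and its law is again $\hmu$. For constant $W$, this is the continuous-time version of the weighted diffusion in \cite{BGKM26}, up to rescaling. By Girsanov's theorem and Duncan's formula \cite{Dun70},
\begin{equation}\label{eq:loss}
\KL(\sP\|\sQ)=\frac12\int_0^\infty\E_{\sP}\|W(t)(X-\hm)\|^2\,dt-\sH(X).
\end{equation}
The entropy $\sH(X)$ is the loss of the Bayes denoiser, so \eqref{eq:loss} is the excess score-matching loss.

\medskip\noindent{\bf Coordinatewise diffusions.} We use this term for the continuous diffusions above and for the following processes in discrete time. There are sites $i_1,\dots,i_n\in V$, with repetitions, and observations $Y^1,\dots,Y^n$. Under $\sP$, the law of $Y^\ell$ given $X$ and the past depends only on $X_{i_\ell}$ and the earlier observations at site $i_\ell$. Taken together, the observations at site $i$ determine $X_i$. The sampler $\sQ$ draws each $Y^\ell$ from a kernel that depends on the past. Parallel steps are included by listing their coordinates one at a time.

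A sampler is \emph{$r$-local} if its kernel or denoiser at site $i$ uses only past observations in $\Ball(i,r)$. Throughout, orderings, weights, channels and denoisers may depend on all of $G$, signs included, with no limit on computation.

\section{Main results}

The proofs are in Appendix \ref{app:proofs}. They rest on properties of random formulas established in Appendix \ref{app:structure}.

\subsection{No ordering crosses the dynamical threshold}

\begin{theorem}\label{thm:mask}
Let $k\ge3$ and $\ad(k)<\alpha<\as(k)$. There is $c=c(k,\alpha)>0$ such that whp $G$ has the following properties.
\begin{enumerate}
\item[$(a)$] For every $2\le q\le cN$, every masked diffusion of degree $q$, with any ordering, satisfies
\[
\KL(\mu_G\|\hmu)\ge cN,\qquad \|\mu_G-\hmu\|_{\rm TV}\ge1-2q^{-cN/q}=1-O(1/N).
\]
\item[$(b)$] Let the next variable be selected by any adaptive, possibly randomized, rule. Let its value be drawn either from its BP marginal (uniform initialization, any number of iterations), or from its exact conditional marginal in an adaptively chosen subformula of at most $cN$ constraints. Then the output is a solution with probability at most $e^{-cN}$.
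\end{enumerate}
\end{theorem}

For $\alpha<\ad(k)$ the reversed-leaf sampler is exact and has degree $k-1$. Its threshold is therefore optimal, even among denoisers that read a small linear fraction of the variables. The linear order of the KL bound is also correct. Applying the reversed-leaf sampler to the first $\lfloor\alpha'N\rfloor$ constraints, with $\alpha'<\ad(k)$, gives divergence $(\alpha-\alpha'+o(1))N\log2$.

The proof counts the variables that must be guessed, in the spirit of the Maxwell decoder \cite{MMU08}. We show that every ordering needs $\Omega(N)$ more guesses than the dimension of the solution space, even if Gaussian elimination on any $cN$ constraints is free.

\subsection{No noise schedule crosses it with local denoisers}

With Gaussian noise there are no guesses to count, since no variable is ever known exactly. The threshold is nevertheless the same.

\begin{theorem}\label{thm:general}
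Let $k\ge3$ and $\ad(k)<\alpha<\as(k)$. There is $c=c(k,\alpha)>0$ such that, whp, every coordinatewise diffusion for $\mu_G$ and every $(c\log N)$-local sampler satisfy
\[
\KL(\sP\|\sQ)\ge cN.
\]
\end{theorem}

Theorem 1 of \cite{BGKM26} compares denoisers of a fixed radius with one another. Theorem \ref{thm:general} separates all of them from the Bayes denoiser, uniformly in the radius and the schedule. It bounds the divergence between trajectories, which is the excess training loss. Unlike Theorem \ref{thm:mask}, it makes no claim about the law of the output alone.

Conditional mutual information is known to measure what a local denoiser misses \cite{HLZG25,HLM26}. The difficulty is to bound it for an arbitrary schedule. We stop the process when local estimates are wrong on a small but positive fraction of the core. At that time, many uncertain variables can be decoded along two different branches by looking a bounded distance further. A Bethe-type entropy converts this duplicated information into excess loss.

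\subsection{Continuous diffusions reach the threshold with time-independent weights}

Run $T$ rounds of leaf removal and fix $\rho\ge1$. When a constraint is deleted, choose one of its degree-one variables as its \emph{pivot}. Let $W={\rm diag}(w_i)$ with $w_i>0$, and set
\begin{equation}\label{eq:scheme}
\begin{aligned}
w_i^2&=\rho^{n-1},& \hm_i&=s_a\prod_{j\in\partial a\setminus i}\tanh(w_jY_j)&&\text{if $i$ is the pivot of $a$ in round $n$},\\
w_i^2&=\rho^{T},& \hm_i&=\tanh(w_iY_i)&&\text{if $i$ is not a pivot}.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:positive}
If $G$ is satisfiable and $M_T$ constraints survive $T$ rounds, the scheme \eqref{eq:scheme} satisfies
\begin{equation}\label{eq:positive}
\KL(\mu_G\|\hmu)\le\KL(\sP\|\sQ)\le\Big(M_T+\frac{(k-1)M}{\rho}\Big)\log2.
\end{equation}
For a random formula with $\alpha<\ad(k)$ and any $\eps\in(0,1)$, the following hold whp.
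\begin{enumerate}
\item[$(a)$] Complete leaf removal and $\rho=kN/\eps^2$ give $\|\mu_G-\hmu\|_{\rm TV}\le\eps$.
\item[$(b)$] Suitable $T$ and $\rho$, independent of $N$, give $\KL(\sP\|\sQ)\le\eps N$. This remains true if $\hm$ is replaced by uniformly initialized BP with any fixed positive number of iterations.
\end{enumerate}
\end{theorem}

\section{Conclusion}

Together with \cite[Theorem 2]{BGKM26}, these results identify $\ad(k)$ as the exact limit of variable ordering, in two senses.
\begin{enumerate}
\item The least degree of an accurate masked diffusion is at most $k-1$ below $\ad(k)$, and is $\Theta(N)$ between $\ad(k)$ and $\as(k)$ (Theorem \ref{thm:mask}).
\item The infimum of the excess loss over coordinatewise diffusions with local samplers is zero below $\ad(k)$, and is $\Theta(N)$ between $\ad(k)$ and $\as(k)$ (Theorems \ref{thm:general} and \ref{thm:positive}).
\end{enumerate}
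We have not treated the critical density itself. We also leave open whether Theorem \ref{thm:general} holds for denoisers that read $cN$ coordinates.

\appendix

\section{Properties of random formulas}\label{app:structure}

For $u\subseteq F$, let $\odd(u)$ be the set of variables that appear in an odd number of constraints of $u$. The solutions form an affine space over ${\mathbb F}_2$, so
\begin{equation}\label{eq:fourier}
\E\prod_{i\in S}X_i=0\qquad\text{unless $S=\odd(u)$ for some $u\subseteq F$.}
\end{equation}

\subsection{Known facts}

\begin{enumerate}
\item[(F1)] \cite{Mol05,AM15,IKKM15} For $\alpha<\ad$ the core is empty whp. For $\alpha>\ad$, let $\lambda$ be the largest root of $\lambda=k\alpha(1-e^{-\lambda})^{k-1}$. For each $j\ge2$, whp $(e^{-\lambda}\lambda^j/j!+o(1))N$ variables have degree $j$ in the core. Given its node set, the core is uniform among factor graphs with constraint degrees $k$ and variable degrees at least $2$. For $\alpha\ne\ad$ and $\zeta>0$, there is $T$ such that whp at most $\zeta N$ constraints outside the core survive $T$ rounds.

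\item[(F2)] \cite{DM02,DGM10,PS16} For $\alpha<\as$, whp there are exactly $2^{N-M}$ solutions. For $\ad<\alpha<\as$, the ratio of constraints to variables in the core tends to a limit in $(2/k,1)$. Consider a uniform factor graph with $m$ constraints of degree $k$ and $n$ variables of degree at least $2$, where $m/n$ stays in a compact subset of $(2/k,1)$. The expected number of sets $u$ with $\odd(u)=\emptyset$ is $e^{o(n)}$. For $k\ge4$ this last statement follows from \cite[Corollaries 8 and 11]{PS16}. For $k=3$ it is the second moment bound of \cite{DM02,DGM10}, by \cite[Remark 5]{PS16}.

\item[(F3)] The following standard properties hold whp. We have $\sum_ie^{\deg(i)}=O(N)$. Only $o(N)$ nodes lie on cycles of any fixed length. For some constant $\kappa>0$, all balls of radius $4\kappa\log N$ have at most $N^{0.01}$ nodes. For each $\eta>0$ there is $\eps>0$ such that any $s\le\eps N$ nodes span at most $(1+\eta)s$ edges. The last property follows from the union bound $\sum_{s\le\eps N}(2eN/s)^s2^{ks}(2s/N)^{(1+\eta)s}=o(1)$.
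\end{enumerate}

From now until Appendix \ref{app:positive}, we fix $\ad<\alpha<\as$. Constants depend only on $k$ and $\alpha$ unless stated otherwise.

\subsection{The contracted core}

Let $K$ be the set of variables of degree at least $3$ in the core. By (F1), $|K|/N$ tends to a positive constant. Delete $K$ from the core, and call the remaining connected components \emph{blocks}. A block consists of constraints joined by variables of core degree $2$. Contracting each block of the core to a vertex gives a bipartite multigraph $\Gamma$ between $K$ and the blocks. Multiplying the constraints of a block $\beta$ cancels its degree-two variables. Every solution therefore satisfies
\begin{equation}\label{eq:block}
\prod_{\text{edges }(j,\beta)\text{ of }\Gamma}x_j=\prod_{a\in\beta}s_a.
\end{equation}
The \emph{size} $\omega(v)$ is the core degree if $v\in K$, and $k$ times the number of constraints if $v$ is a block. It bounds both the degree of $v$ in $\Gamma$ and the number of nodes that $v$ represents.

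The subcriticality of the degree-two variables is central in \cite{AM15}, and a similar contraction appears in \cite{CCK21}. We need the following quantitative form.

\begin{lemma}\label{lem:core}
There are $\gamma,C,\eta_0>0$ such that, for each fixed $\eta\in(0,\eta_0]$, whp:
\begin{enumerate}
\item[$(a)$] $\sum_{v\in\Gamma}e^{\gamma\omega(v)}\le CN$;
\item[$(b)$] any $s\le e^{-1/\eta^2}N$ vertices of $\Gamma$ span at most $(1+\eta)s$ edges.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on core degrees satisfying (F1) and (F3). We may work in the configuration model, which is simple with probability bounded away from zero.

$(a)$ The fraction of variable half-edges at degree-two variables tends to $p=\lambda/(e^\lambda-1)$. The function minimized in the definition of $\ad$ has logarithmic derivative $(1-(k-1)p)/\lambda$, and $p$ is strictly decreasing in $\lambda$. The largest root lies strictly to the right of the minimizer, so $(k-1)p<1$.

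Explore the block of a given constraint. If it has more than $m$ constraints, at least $m$ of the first $(k-1)m+1$ explored half-edges are paired to degree-two variables. For $m$ below a small multiple of $N$, each such pairing has conditional probability at most a constant $p'<1/(k-1)$. Chernoff's inequality gives the tail bound $C_1e^{-c_1m}$. After decreasing $c_1$, it holds for all $m\le M$.

Take $\gamma=\min(1,c_1/(2k))$. The contribution of $K$ is $O(N)$ by (F3). Blocks with more than $\log\log N$ constraints contribute $o(N)$ in expectation. The contribution of the other blocks has mean $O(N)$, and switching two pairs changes it by at most a power of $\log N$. By Azuma's inequality it is within $o(N)$ of its mean whp.

$(b)$ Condition also on all pairs at degree-two variables. They determine the blocks, and we assume $(a)$. The remaining half-edges, at least $3|K|$ on each side, are matched uniformly. Put $y=s/N$ and $m=\lceil(1+\eta)s\rceil$. By Jensen's inequality, $s$ vertices have total degree at most $D=\lfloor\gamma^{-1}s\log(C/y)\rfloor$. The probability that some $s$ vertices span at least $m$ edges is thus at most
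\[
\binom{2N}{s}\binom Dm\Big(\frac{D}{3|K|}\Big)^m\le\big[C_2\,y^\eta\log^4(C/y)\big]^s.
\]
If $\log(1/y)\ge\eta^{-2}$, then $y^{\eta/2}\le\exp(-\frac12\sqrt{\log(1/y)})$. For small $\eta_0$ the bracket is therefore at most $y^{\eta/2}$, and the sum over $s$ is $o(1)$.
\end{proof}

By $(a)$, vertices of size greater than $\Delta$ have total size at most $C_3e^{-\gamma\Delta/2}N$. Counting shortest paths from the nearest such vertex gives, for all $d,\Delta\ge1$,
\begin{equation}\label{eq:hubs}
\#\{v\in\Gamma\text{ within distance $d$ of a vertex of size}>\Delta\}\le C_3(d+1)\Delta^de^{-\gamma\Delta/2}N.
\end{equation}
Moreover, the blocks that contain a cycle have total size $o(N)$. Indeed, for each fixed $\Delta$, only $o(N)$ of them have size at most $\Delta$, by (F3).

\subsection{Short parity relations use few constraints}

\begin{lemma}\label{lem:dual}
For every $\eps>0$ there is $\delta>0$ such that, whp, $|\odd(u)|\le\delta N$ implies $|u|\le\eps N$ for all $u\subseteq F$.
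\end{lemma}

\begin{proof}
Fix $\alpha'\in(\alpha,\as)$. Extend $G$ to a random formula $G'$ with $M'=\lfloor\alpha'N\rfloor$ constraints, and let $G'_j$ have $j$ further random constraints. Fix a compact interval in $(2/k,1)$ whose interior contains the limiting core ratio at density $\alpha'$. Call a formula \emph{typical} if its core ratio lies in this interval and its core has at least half the limiting number of variables.

Adding $j$ constraints to any formula increases the number that survive $T$ rounds by at most $j(k+1)^T$. To see this, note that a new extra survivor contains a variable that has degree one in the smaller formula and lies in an existing extra survivor. Each such variable accounts for one constraint. By (F1), there are thus $\delta_1\in(0,1)$ and an event $\Omega$ for $G'$, of probability $1-o(1)$, on which every extension by at most $\delta_1N$ constraints is typical.

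Sets $u$ with $\odd(u)=\emptyset$ lie in the core. By (F1) and (F2), their expected number in $G'_j$, on the event that $G'_j$ is typical, is at most $e^{o(N)}$. Let ${\mathcal A}_j$ be the event that $G'_j$ is typical and has such a set with $|u|>\eps N$ that avoids $G'\setminus G$. Since the constraints are exchangeable, for $j\le\delta_1N$ we have
\begin{equation}\label{eq:thin}
\P({\mathcal A}_j)\le e^{o(N)}\Big(\frac{M+j}{M'+j}\Big)^{\eps N}\le e^{-c'N},\qquad c'=c'(\eps)>0.
\end{equation}

Suppose now that $G$ contains $u$ with $|u|>\eps N$ and $|\odd(u)|=s\le\delta N$. Write $s=kb+s'$ with $0\le s'<k$. Any pair of variables is the odd set of two suitable constraints. If $k$ is even then $s'$ is even, and if $k$ is odd then any singleton is the odd set of $k$ suitable constraints. Hence any $s'$ variables form the odd set of $j'=O(1)$ suitable constraints, with $j'$ depending only on $s'$ and $k$. The other $kb$ variables can be partitioned into $b$ constraints. With $j=b+j'$, the last $j$ constraints of $G'_j$ therefore have odd set exactly $\odd(u)$ with probability at least
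\[
N^{-kj'}\,\frac{(kb)!}{N^{kb}}\ge N^{-O(1)}(\delta/e)^{\delta N}.
\]
On $\Omega$, and for $\delta\le\delta_1$, this produces ${\mathcal A}_j$. Summing \eqref{eq:thin} over $s$, the probability that $\Omega$ holds and such a $u$ exists is at most $N^{O(1)}(e/\delta)^{\delta N}e^{-c'N}$. This is $o(1)$ for small $\delta$.
\end{proof}

\subsection{Marginals on balls}

Set $r=\lfloor\kappa\log N\rfloor$. Call a pair of variables $i,j$ \emph{good} if $\Ball(i,4r)$ and $\Ball(j,4r)$ are disjoint trees, and every $u$ with $\odd(u)$ inside their union consists of constraints of these trees. By \eqref{eq:fourier}, the restrictions of $X$ to the two trees are then independent uniform solutions of the tree formulas. Call a variable good if it belongs to a good pair.

\begin{lemma}\label{lem:good}
Whp all but $N^{1.6}$ ordered pairs, and hence all but $2N^{0.6}$ variables, are good.
\end{lemma}

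\begin{proof}
Explore the two balls of a fixed pair, and stop if either exceeds $N^{0.01}$ nodes. By (F3), whp no exploration is stopped. The probability of meeting a variable twice is $O(N^{-0.9})$.

Given the balls, with variable set $S$, the other constraints are independent and uniform among $k$-sets that avoid the interior variables. Suppose that $t$ of them have odd set inside $S$. Every variable outside $S$ that occurs in them occurs at least twice. So at least $kt/2$ of their $kt$ positions hold a variable of $S$ or repeat an earlier variable. For small $\eps$, the probability that this happens for some $1\le t\le\eps N$ is at most
\[
\sum_{t\le\eps N}\binom Mt2^{kt}\Big(\frac{2(|S|+kt)}N\Big)^{kt/2}
\le\sum_{t\le\eps N}\Big[\frac{C_4N}t\Big(\frac{|S|+t}N\Big)^{3/2}\Big]^t=O(N^{-0.48}).
\]
Lemma \ref{lem:dual} excludes $t>\eps N$ for all pairs at once. Removing the tree constraints from a set $u$ preserves the property $\odd(u)\subseteq S$. The claim now follows from Markov's inequality.
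\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:mask}}

For $R\subseteq V$, let $\cl_b(R)$ be the set obtained by applying the following rule for as long as possible: if $|u|\le b$ and exactly one variable of $\odd(u)$ is missing from the current set, add it. Thus $\cl_1$ is unit clause propagation.

\begin{lemma}\label{lem:guess}
There are $\eps,c_0>0$ such that, whp, every $R$ with $\cl_{\eps N}(R)=V$ has $|R|\ge N-M+c_0N$.
\end{lemma}

\begin{proof}
\emph{Step 1: the case $\cl_1(R)=V$.} List $R$ first, and then the other variables in the order in which they are added. Each $i\notin R$ is added by a constraint $a(i)$ in which it comes last. These constraints are distinct, and we call them \emph{used}. The number of unused constraints is $|R|-(N-M)$.

Let $s=\lfloor\theta_1N\rfloor$ for a small constant $\theta_1>0$. Let $A$ be a final segment of the list of core variables with $|A\cap K|=s$. The set $A\cap K$ is adjacent to at least $3s/2$ blocks. Otherwise fewer than $5s/2$ vertices of $\Gamma$ would span at least $3s$ edges, contradicting Lemma \ref{lem:core} with $\eta=\min(\eta_0,1/5)$.

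Let $F_A$ be the set of core constraints that meet $A$. A block that is a tree, meets $F_A$, and contains $t\ge0$ variables of $A$ has at least $t+1$ constraints in $F_A$. Blocks with cycles have total size $o(N)$. Hence
\[
|F_A|\ge|A\setminus K|+3s/2-o(N)=|A|+s/2-o(N).
\]
If $a(i)\in F_A$, then $i\in A$, because $i$ is the last variable of $a(i)$. So at least $s/2-o(N)$ constraints are unused. With $c_0=\theta_1/7$, we get $|R|\ge N-M+3c_0N$.

\emph{Step 2: reduction to Step 1.} Put $L=\lceil1/c_0\rceil$ and $\eta=1/(18L)$. Choose $\eps$ so that the edge bound in (F3) holds for sets of up to $(k+1)\eps N$ nodes. Add to $R$ the $o(N)$ variables on cycles of length at most $8L$. We claim that whenever $R'=\cl_1(R)\ne V$, adding one variable to $R$ can enlarge $\cl_1(R)$ by at least $L$. After at most $N/L\le c_0N$ additions, Step 1 then applies and proves the lemma.

To prove the claim, take $u$ with $|u|\le\eps N$ and $|\odd(u)\setminus R'|=1$. Discard its constraints whose variables all lie in $R'$. Consider the bipartite graph between the remaining $m$ constraints and their $n$ variables outside $R'$, and let $e$ be its number of edges. All constraints have degree at least $2$ in this graph, since $R'$ is closed under $\cl_1$. So do all variables, with at most one exception. The graph therefore contains a cycle, which forces $n>4L$. Also
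\[
\max(2m,\,2n-1)\le e\le(1+\eta)(n+m).
\]
This gives $m\le2n$, and hence $e\le n+m+3\eta n$. The number $m_2$ of constraints of degree exactly $2$ satisfies
\[
m_2\ge3m-e\ge2e-3n-9\eta n\ge n-2-\frac n{2L}>n-\frac nL.
\]
View these $m_2$ constraints as edges on the $n$ variables. If all components had fewer than $L$ vertices, they would be trees, because the variables on short cycles lie in $R$. This would give $m_2\le n-n/L$. So some component has at least $L$ vertices, and any one of them determines the others by unit clause propagation.
\end{proof}

Fix $\eps,c_0$ from Lemma \ref{lem:guess} and the corresponding $\delta$ from Lemma \ref{lem:dual}. Given an ordering, call step $\ell$ \emph{hard} if
\[
\sigma(\ell)\notin\cl_{\eps N}(\{\sigma(1),\dots,\sigma(\ell-1)\}).
\]
By induction, the variables of the hard steps have closure $V$. Every ordering therefore has at least $N-M+c_0N$ hard steps.

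\medskip\noindent\emph{Part $(a)$.} Let $\xi_\ell=x_{\sigma(\ell)}f_\ell$. Let $\Xi_\ell$ be the sum of $\xi_j$ over hard steps $j\le\ell$. For a solution $x$, we bound $(1+\xi_\ell)/2$ by $e^{\xi_\ell}/2$ at hard steps and by $1$ elsewhere:
\begin{equation}\label{eq:ratio}
\frac{\hmu(x)}{\mu_G(x)}=2^{N-M}\prod_{\ell=1}^N\frac{1+\xi_\ell}2\le2^{-c_0N}e^{\Xi_N}.
\end{equation}
Let $\ell$ be hard, and let $g$ be a polynomial of degree at most $\delta N-1$ in the earlier variables. By \eqref{eq:fourier} and Lemma \ref{lem:dual}, applied to each monomial, $\E[X_{\sigma(\ell)}g]=0$. For small $c$ this gives $\E\,\Xi_N=0$, and \eqref{eq:ratio} yields $\KL(\mu_G\|\hmu)\ge c_0N\log2$.

Next let $p\ge1$ be an integer with $2p(q+1)\le\delta N$. The same observation gives $\E[\xi_\ell\,\Xi_{\ell-1}^{2p-1}]=0$ at hard steps. This is all that Rio's martingale argument \cite{Rio09} requires. Unless $\Xi_{\ell-1}=0$ almost surely, the function $\varphi(t)=\|\Xi_{\ell-1}+t\xi_\ell\|_{2p}^2$ has $\varphi'(0)=0$, and H\"older's inequality gives $\varphi''\le2(2p-1)$. In either case $\varphi(1)\le\varphi(0)+2p-1$. Hence $\|\Xi_N\|_{2p}^2\le2pN$. By \eqref{eq:ratio} and Markov's inequality,
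\[
1-\|\mu_G-\hmu\|_{\rm TV}\le\P(\Xi_N\ge c_0N/3)+e^{-c_0N/3}\le\Big(\frac{18p}{c_0^2N}\Big)^p+e^{-c_0N/3}.
\]
Take $c\le\min(\eps,\delta/8,c_0^2/36)$ and $p=\lceil cN/q\rceil\le2cN/q$. Both terms are then at most $q^{-cN/q}$.

\medskip\noindent\emph{Part $(b)$.} Condition on the randomness of the selection rules. Each solution $x$ then determines the only run that can output it, and hence an ordering. Along this run the revealed values are consistent. A BP marginal is uniform unless the variable is in the $\cl_1$-closure of the revealed set, by induction on the iterations. A marginal in a subformula of at most $\eps N$ constraints is uniform unless the variable is in the $\cl_{\eps N}$-closure, by linear algebra. So every hard step is a fair coin toss, and $x$ has probability at most $2^{-(N-M+c_0N)}$. Summing over the $2^{N-M}$ solutions completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:general}}

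It suffices to consider $r$-local samplers with $r=\lfloor\kappa\log N\rfloor$. We fix a formula with the properties in Appendix \ref{app:structure}. All error terms below are uniform over diffusions and samplers.

\paragraph{Information and loss.}
For $S\subseteq V$, let $Y_S(t)$ denote all observations at sites of $S$ up to time $t$, and put $J_t(S)=I(X;Y_S(t))$. Then $J_0(S)=0$ and $J_\infty(S)=\sH(X_S)$. Different sites are conditionally independent given $X$, so
\begin{equation}\label{eq:submod}
J_t(S)+J_t(S')-J_t(S\cap S')-J_t(S\cup S')=I\big(Y_S(t);Y_{S'}(t)\,\big|\,Y_{S\cap S'}(t)\big)\ge0.
\end{equation}
For $i\in S$ and a time interval $A$, define in discrete and continuous time respectively
\begin{align*}
g_i(S;A)&=\sum_{\ell\in A:\,i_\ell=i}I\big(X_i;Y^\ell\,\big|\,Y_S(\ell-1)\big),\\
g_i(S;A)&=\frac12\int_AW_{ii}(t)^2\,\E\big(X_i-\E[X_i|Y_S(t)]\big)^2dt.
\end{align*}
The chain rule, or Duncan's formula, gives $J_{t'}(S)-J_t(S)=\sum_{i\in S}g_i(S;(t,t'])$.

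Enlarging $S$ to $S'$ can only decrease $g_i$. This is clear in continuous time. In discrete time, the term of step $\ell$ decreases by $I(Y^\ell;Y_{S'}(\ell-1)|Y_S(\ell-1))$. In particular $g_i(S;A)\le g_i(\{i\};A)\le\log2$.

For a node $v$, a set of nodes $U$, and an edge $e=vv'$, put
\[
S_v=V\cap\Ball(v,r),\qquad S_U=\bigcup_{v\in U}S_v,\qquad S_e=S_v\cap S_{v'}.
\]
Every $r$-local sampler satisfies
\begin{equation}\label{eq:KLlower}
\KL(\sP\|\sQ)\ge\sum_{i\in V}g_i(S_i;(0,\infty))-(N-M)\log2.
\end{equation}
In continuous time this follows from \eqref{eq:loss}. In discrete time, step $\ell$ contributes at least $I(Y^\ell;Y_V(\ell-1)|Y_{S_{i_\ell}}(\ell-1))$ to the chain rule for the divergence. These terms sum to the right side of \eqref{eq:KLlower}, by the previous paragraph with $S'=V$.

\paragraph{A Bethe-type potential.}
Let $\cP$ be a partition of the nodes of $G$ into connected \emph{cells} of at most $r$ nodes. Define
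\[
\Phi_\cP(t)=\sum_{U\in\cP}J_t(S_U)-\sum_{e\text{ joining different cells}}J_t(S_e).
\]
Its behavior under merging of cells is analogous to the monotonicity behind Bowen's $f$-invariant \cite{Bow10}.

\begin{lemma}\label{lem:potential}
We have $\Phi_\cP(\infty)=(N-M)\log2+o(N)$ and, for $0\le t\le t'\le\infty$,
\[
\Phi_\cP(t')-\Phi_\cP(t)\le\sum_{i\in V}g_i(S_i;(t,t'])+o(N).
\]
\end{lemma}

\begin{proof}
Each set $S_U$ or $S_e$ has at most $N^{0.01}$ elements, and each variable lies in $O(N^{0.01})$ of these sets. By Lemma \ref{lem:good}, only $O(N^{0.61})$ nodes, edges and cells contain or are adjacent to a variable that is not good. They contribute $o(N)$ to each count below, and we disregard them.

Let $i$ be good. We have $i\in S_U$ exactly when $U$ meets $\Ball(i,r)$, and $i\in S_e$ exactly when $e$ lies in $\Ball(i,r)$. Since $\Ball(i,4r)$ is a tree, these cells and the edges of $\Ball(i,r)$ between them form a tree. Root it at the cell $U_0$ containing $i$. Pair every other cell $U$ with the edge $e$ to its parent. Then $S_e\subseteq S_U$, so $g_i(S_U;A)\le g_i(S_e;A)$. The total contribution of $i$ to the increment of $\Phi_\cP$ over $A=(t,t']$ is thus at most $g_i(S_{U_0};A)\le g_i(S_i;A)$. This proves the inequality.

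Now let $S$ be $S_U$ or $S_e$, for a cell or edge that contains or is adjacent to a good variable $i$. Then $S$ is the variable set of a subtree of $\Ball(i,4r)$. If $\odd(u)\subseteq S$, then $u$ lies in $\Ball(i,4r)$ because $i$ is good. All variables of $u$ must lie in $S$: otherwise one farthest from the subtree would appear in $u$ exactly once. Therefore
\[
\sH(X_S)=\big(|S|-\#\{a:\partial a\subseteq S\}\big)\log2.
\]
Substitute this into $\Phi_\cP(\infty)$. A tree has one more vertex than edges, so each good variable contributes $\log2$. For a constraint $a$ adjacent to a good variable, $\partial a\subseteq S_U$ exactly when $U$ meets $\Ball(a,r-1)$, and $\partial a\subseteq S_e$ exactly when $e$ lies in $\Ball(a,r-1)$. By the same count, $a$ contributes $-\log2$.
\end{proof}

Apply the lemma on $(0,t]$ to the partition into single nodes, and on $(t,\infty)$ to $\cP$. With \eqref{eq:KLlower} we obtain, for every $t$ and $\cP$,
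\begin{equation}\label{eq:defect}
\KL(\sP\|\sQ)\ge\sum_{U\in\cP}D_t(U)-o(N),\qquad
D_t(U):=\sum_{v\in U}J_t(S_v)-\sum_{e\subseteq U}J_t(S_e)-J_t(S_U).
\end{equation}
If $U$ induces a tree, then $D_t(U)\ge0$. Indeed $D_t$ vanishes on single nodes. By \eqref{eq:submod}, attaching a leaf $v$ along an edge $e$ increases it by at least $J_t(S_U\cap S_v)-J_t(S_e)\ge0$. It remains to choose $t$ and $\cP$ so that the sum in \eqref{eq:defect} is linear in $N$.

\paragraph{Decoding along a single branch.}
Fix a large integer $L$. For each $j\in K$ and each edge of $\Gamma$ at $j$, designate two other edges at $j$ as its successors. Given an edge $e$ at $i\in K$, consider the walks from $i$ of length at most $2L+2$ that
\begin{itemize}
\item start with $e$,
\item leave each block by an edge other than the edge of arrival, and
\item leave each later variable by a successor of the edge of arrival.
\end{itemize}
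They form a rooted tree $\cT_e$. Its \emph{terminal} nodes are the walks of full length, $i,\beta_0,j_0,\dots,\beta_L,j_L$. A \emph{labelling} assigns signs to the variable nodes of $\cT_e$ so that \eqref{eq:block} holds at every block node. Every solution induces a labelling.

For $\hat x\in\{\pm1\}^K$, choose a labelling that disagrees with $\hat x$ at the fewest terminal nodes, breaking ties by a fixed rule. Let $\phi_e(\hat x)$ be its value at the root. For each $i\in K$, fix two edges at $i$ and call the corresponding decoders $\phi_{i,1}$ and $\phi_{i,2}$. Their analysis starts from the minimal deviations of \cite{Wib96,ADS09}, but must handle errors in arbitrary positions.

\begin{lemma}\label{lem:decode}
Let $L$ be a sufficiently large constant and $\theta=2^{-L-2}e^{-256L^2}$. Whp the following holds. For every solution $x$ and every $\hat x$ that differs from $x_K$ in at most $2\theta N$ places, at most $\theta N/10$ pairs $(i,b)\in K\times\{1,2\}$ have $\phi_{i,b}(\hat x)\ne x_i$.
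\end{lemma}

\begin{proof}
Let $\cE\subseteq K$ be the set of errors. Suppose that $\phi_e$ fails. The chosen labelling then differs from the true one at the root. Whenever it differs at the parent of a block node, it also differs at some child. Follow one such child at each block node, and all children at each variable node. This gives a subtree with $2^L$ terminal nodes, which we call a \emph{witness}. Flipping all labels in the witness gives another labelling. By minimality, at least $2^{L-1}$ of the full-length walks in the witness end in $\cE$.

Call $i$ \emph{tame} if all vertices within distance $4$ of it in $\Gamma$ have size at most $L^3$. By \eqref{eq:hubs}, at most $5C_3L^{12}e^{-\gamma L^3/2}N\le\theta N/40$ variables are not tame. They account for at most $\theta N/20$ failures. Take any $n\le\theta N$ failing edges at tame variables. It suffices to show that $n\le\theta N/20$.

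Their witnesses cover a subgraph of $\Gamma$ with at most $2^{L+2}\theta N=e^{-m^2}N$ vertices, where $m=16L$. By Lemma \ref{lem:core}$(b)$, any $h$ edges of this subgraph touch at least $hm/(m+1)$ vertices. By Hall's theorem, we can assign $m$ copies of each edge to its endpoints so that each vertex receives at most $m+1$ copies. By K\H onig's edge-coloring theorem, this assignment splits into $m+1$ matchings between edges and vertices. In each matching, orient every matched edge away from its vertex. We obtain $m+1$ partial orientations with out-degrees at most one, and each edge is unoriented in exactly one of them.

A walk has $2L+2\le(m+1)/4$ edges. By averaging, in one of these orientations at least $\frac38n2^L$ witness walks end in $\cE$ and have all their edges oriented. Once such a walk traverses an edge backward, it traverses all later edges backward. This is because consecutive edges are distinct and out-degrees are at most one.

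If the fifth edge is traversed forward, the walk therefore leaves both $j_0$ and $j_1$ by their unique outgoing edges. At most a quarter of the walks in each witness do so. At least $\frac18n2^L$ walks remain, and they traverse all edges from the fifth onward backward. This part of a walk is determined by its endpoint in $\cE$, by following outgoing edges. By tameness, there are at most $L^{12}$ choices for the first four edges. Walks in different witnesses have different first edges. Hence $n2^L/8\le L^{12}|\cE|$, and
\[
n\le16L^{12}2^{-L}\theta N\le\theta N/20.\qedhere
\]
\end{proof}

\paragraph{Choice of the time.}
Fix $L$ as in Lemma \ref{lem:decode}, large enough that $\theta N<|K|/4$. Let $\hat X_j$ be the maximum a posteriori estimate of $X_j$ from $Y_{S_j}(t)$, and let $p_j$ be its error probability. The sum $\sum_{j\in K}p_j$ equals $|K|/2-o(N)$ at time zero and tends to zero. In continuous time it is continuous. In discrete time each step changes it by at most $N^{0.01}$. We can therefore fix $t$ with
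\[
\sum_{j\in K}p_j=\theta N+o(N).
\]
The error events of a good pair are independent. By Lemma \ref{lem:good}, the number of errors has variance $O(N^{1.6})$, so it exceeds $2\theta N$ with probability $o(1)$. Put $\eps_i=\sum_{b=1,2}\P(\phi_{i,b}(\hat X)\ne X_i)$. Lemma \ref{lem:decode} gives
\begin{equation}\label{eq:gap}
\sum_{i\in K}(p_i-2\eps_i)\ge\tfrac45\theta N-o(N).
\end{equation}

\paragraph{Choice of the cells.}
Call $i\in K$ \emph{regular} if it is good and all vertices within distance $4L+4$ of it in $\Gamma$ have size at most $\Delta$. By \eqref{eq:hubs}, we can fix an integer $\Delta\ge2$ so that at most $\theta N/5$ variables of $K$ are not regular.

For regular $i$, let $U_b$ be the set of nodes of $G$ represented by the vertices in the decoding tree of $\phi_{i,b}$. Put $U(i)=U_1\cup U_2$. This set is connected and has bounded size, so it is a subtree of $\Ball(i,4r)$. Contracting its blocks leaves a tree, and the walks do not backtrack. Hence $U_1\setminus\{i\}$ and $U_2\setminus\{i\}$ lie in different branches at $i$. In particular $S_{U_1}\cap S_{U_2}=S_i$. The value $\phi_b:=\phi_{i,b}(\hat X)$ is a function of $Y_{S_{U_b}}(t)$. By \eqref{eq:submod},
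\begin{align*}
D_t(U(i))&=D_t(U_1)+D_t(U_2)+I\big(Y_{S_{U_1}}(t);Y_{S_{U_2}}(t)\,\big|\,Y_{S_i}(t)\big)\\
&\ge I\big(\phi_1;\phi_2\,\big|\,Y_{S_i}(t)\big).
\end{align*}
Draw $\phi_2'$ from the conditional law of $\phi_2$ given $Y_{S_i}(t)$, using fresh randomness. It is an estimate of $X_i$ based on $Y_{S_i}(t)$, so $\P(\phi_2'\ne X_i)\ge p_i$. It follows that
\[
\P(\phi_1\ne\phi_2')\ge p_i-\eps_i,\qquad\P(\phi_1\ne\phi_2)\le\eps_i.
\]
The conditional mutual information is the divergence between the laws of $(Y_{S_i}(t),\phi_1,\phi_2)$ and $(Y_{S_i}(t),\phi_1,\phi_2')$. Pinsker's inequality thus gives $D_t(U(i))\ge2(p_i-2\eps_i)_+^2$.

By \eqref{eq:gap}, the sum of $p_i-2\eps_i$ over regular variables is at least $\theta N/2$. By the Cauchy--Schwarz inequality,
\[
\sum_{i\text{ regular}}D_t(U(i))\ge\theta^2N/2.
\]
Color the regular variables greedily with $\Delta^{4L+5}$ colors, so that two of the same color are at distance more than $4L+4$ in $\Gamma$. Within a color class the sets $U(i)$ are disjoint. Let $\cP$ consist of these sets for the class with the largest sum, together with single nodes. Then \eqref{eq:defect} gives
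\[
\KL(\sP\|\sQ)\ge\frac{\theta^2}{2\Delta^{4L+5}}\,N-o(N),
\]
which proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:positive}}\label{app:positive}

Let $\psi(s)$ be the minimum mean square error for a uniform sign in Gaussian noise at signal-to-noise ratio $s$. Duncan's formula gives $\frac12\int_0^\infty\psi(s)ds=\log2$. Under $\sP$, the variables
\[
\tau_j=X_j\tanh(w_jY_j(t))=\tanh\big(w_j^2t+w_jX_jB_j(t)\big)
\]
are independent, and $\E\tau_j=\E\tau_j^2=1-\psi(w_j^2t)$.

A variable $i$ that is not a pivot has mean square error $\psi(w_i^2t)$. It contributes $\log2$ to the integral term in \eqref{eq:loss}. There are $N-M+M_T$ such variables.

Let $i$ be the pivot of $a$. No other variable of $a$ is a pivot in the same or an earlier round, since a pivot belongs only to its own constraint when it is chosen. Hence $w_j^2\ge\rho w_i^2$ for $j\in\partial a\setminus i$. Since $X_i\hm_i=\prod_{j\in\partial a\setminus i}\tau_j$,
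\[
\E(X_i-\hm_i)^2=1-\prod_{j\in\partial a\setminus i}\big(1-\psi(w_j^2t)\big)\le\sum_{j\in\partial a\setminus i}\psi(w_j^2t).
\]
So $i$ contributes at most $(k-1)\rho^{-1}\log2$. As $\sH(X)\ge(N-M)\log2$, this proves the second inequality in \eqref{eq:positive}. The first is data processing, because the limiting sign of $Y$ equals $X$ under $\sP$.

For $(a)$, we have $M_T=0$ whp by (F1), and Pinsker's inequality applies. For $(b)$, use (F1) to choose $T$ with $M_T\le\eps N/2$ whp, and take $\rho=2k/\eps$. The bound in \eqref{eq:positive} is then at most $\eps N\log2$.

It remains to replace $\hm$ by $n\ge1$ iterations of BP. If $\Ball(i,2n)$ is a tree, BP returns the posterior mean in that tree formula. The error of BP, like that of \eqref{eq:scheme}, has the same law whichever solution is observed. Both errors can therefore be evaluated under the uniform measure of the tree formula, where BP is optimal. So the contribution of $i$ does not increase.

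If the ball is not a tree, consider the event that $X_jY_j(t)>0$ throughout it. On this event all messages favor the true values, and BP is at least as accurate as $\tanh(w_iY_i)$. Since all $w_j\ge1$, its mean square error is at most $\psi(w_i^2t)+4|\Ball(i,2n)|e^{-t/2}$. The weights are bounded, and whp the balls of radius $2n$ that contain cycles have total size $o(N)$. These variables therefore add $o(N)$ to the loss, which proves $(b)$. \qed

\end{document}
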